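# Distributed Optimization Without Extrapolation via Averaged Long Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop primal–dual methods that step from convex combinations of past iterates are subject to an $\Omega(N^{-1})$ barrier when their stepsizes are at most $1/L_f$. We ask what this class can achieve when longer steps are allowed but extrapolation is still forbidden. For stepsizes at most $A/L_f$, we show that the optimal aggregate-objective gap at iteration $N$ is $\Theta\big(1/(N\min\{N,\sqrt A\})\big)$ on every fixed connected graph. Three stored iterates attain this rate, and neither more memory nor adaptive coefficients improve it. If one schedule must be accurate at every iteration, the optimal exponent over all finite memories is exactly $4/3$. A nested proximal construction approaches this exponent with a deficit exponentially small in the memory. With six stored iterates, its rate at every iteration is faster than any deterministic gradient descent schedule can guarantee even at a known horizon.

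## I. Introduction

In many estimation and control tasks, $m$ agents on a communication graph must agree on a minimizer of a sum of private convex costs:
$$
\min_{x_1,\dots,x_m\in\mathbb R^d}\ \sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\quad x_1=\dots=x_m. \tag{1}
$$
Accelerated methods for (1), such as [2], [3], build on Nesterov's momentum [4]. Chakrabarti and Baranwal [1] studied a single-loop class that instead steps from *convex* combinations of finitely many past iterates, in the manner of Mann's iteration [5]. They proved an $\Omega(N^{-1})$ lower bound when the stepsizes are at most the inverse smoothness constant, and then left the class to obtain acceleration. Their result does not say what the class can do once this cap is raised.

The memoryless centralized case is gradient descent, whose behavior under deterministic predetermined stepsizes is now understood. At a known horizon, the optimal exponent is the silver exponent $\log_2(1+\sqrt2)\approx1.2716$ [6], [7], [8]. In the *anytime* setting of [9], where one schedule must serve every stopping time, it is about $1.119$ [10], [7]. The latter result superseded a barrier at exponent $4/3$ due to Tsai, Fatkhullin, Zhang and He [11].

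Less is known about averaging. Averaging the output does not improve gradient descent under the usual short stepsizes [12]. On the other hand, accelerated methods for strongly convex functions contain a sequence that averages long gradient steps [4], [13]. To our knowledge, neither the optimal rate under a stepsize cap nor the optimal anytime exponent has been determined when averages are fed back into the iteration.

We settle both questions.

**1. A square-root law for the stepsize cap.** With stepsizes at most $A/L_f$, the optimal gap at iteration $N$ has order $1/(N\min\{N,\sqrt A\})$ (Theorems 1 and 3). Thus the class attains $\mathcal O(N^{-2})$ exactly when steps of order $N^2/L_f$ are permitted. One quadratic instance gives the lower bound for all choices of coefficients simultaneously.

**2. The optimal anytime exponent.** No predetermined schedule, with any memory and any stepsizes, has a worst-case gap $o(k^{-4/3})$ (Theorem 2). Conversely, $2\ell+2$ stored iterates give the exponent $(2^{\ell+2}-2)/(3\cdot2^\ell-1)$, up to logarithmic factors (Theorem 4). These exponents are $6/5,\ 14/11,\ 30/23,\dots$ and tend to $4/3$. The first exceeds the optimal anytime exponent of gradient descent, and the second exceeds the silver exponent.

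**3. Realization in the single-loop class.** Both upper bounds hold for heterogeneous costs on every connected graph. They use the recursion of [1] with no change other than the stepsize cap.

## II. Preliminaries

**Notation:** For $X=[x_1^\top,\dots,x_m^\top]^\top$, let $F(X)=\sum_i f_i(x_i)$, and let $\phi=m^{-1}\sum_i f_i$. The graph Laplacian $\mathcal L$ has distinct eigenvalues $0=\rho_1<\dots<\rho_s$. Put $\tilde{\mathcal L}=\mathcal L\otimes I_d$ and $\mathsf J=m^{-1}\mathbf 1\mathbf 1^\top\otimes I_d$. An *average* always means a convex combination.

**Assumption 1.** Each $f_i$ is convex with an $L_f$-Lipschitz gradient, and $\phi$ has a minimizer $x_\star$.

**Assumption 2.** The graph is undirected and connected and does not vary with time.

The recursion of [1] is
$$
\begin{aligned}
X^{k+1}&=(\mathsf P\otimes I_d)Y^k-\alpha_k\big(\nabla F(Y^k)+\mathsf B^\top\widehat\Lambda^k\big),\\
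\Lambda^{k+1}&=\widehat\Lambda^k+\beta_k\mathsf B\widehat X^k.
\end{aligned}\tag{2}
$$
Here $Y^k=\sum_{r=0}^p\delta_{r,k}X^{k-r}$ and $\widehat X^k$ are averages of the last $p+1$ primal iterates, and $\widehat\Lambda^k$ is an average of the last $q+1$ dual iterates. The matrix $\mathsf P$ is doubly stochastic, $\mathsf B$ vanishes on consensual vectors, and $\alpha_k,\beta_k\ge0$. The primal history starts at $\mathbf 1\otimes x^0$ and the dual history at zero.

**Definition 1.** A method (2) has *cap* $A\ge1$ if $\alpha_k\le A/L_f$ for all $k$. It is *predetermined* if its coefficients are fixed in advance, using no information about the costs except $L_f$.

The class of [1] has cap $1$. We write
$$
\mathcal G_k=|F(X^k)-F(\mathbf 1\otimes x_\star)|,\qquad D=\|x^0-x_\star\|.
$$
In all constructions and proofs we take $L_f=1$. This amounts to replacing $(F,\Lambda,\alpha_k,\beta_k)$ by $(F/L_f,\Lambda/L_f,L_f\alpha_k,\beta_k/L_f)$.

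An instance is *homogeneous* if $f_1=\dots=f_m=g$. As noted in [1], induction then gives $\Lambda^k=0$ and $X^k=\mathbf 1\otimes x^k$, where
$$
y^k=\sum_r\delta_{r,k}x^{k-r},\qquad x^{k+1}=y^k-\alpha_k\nabla g(y^k). \tag{3}
$$

We use two classical inequalities for a real polynomial $R$ of degree at most $n$ [14, Sec. 5.1]. With $T_n$ the Chebyshev polynomial, they read
$$
\begin{aligned}
|R(u)|&\le T_n(u)\max_{[-1,1]}|R|\quad(u\ge1)&&\text{(Chebyshev)},\\
\max_{[-1,1]}|R|&\le(n+1)\max_{|u|\le1}\sqrt{1-u^2}\,|R(u)|&&\text{(Schur)}.
\end{aligned}
$$

## III. Barriers for Long Steps with Averaging

The results of this section hold for every memory length, including unbounded memory.

### A. A barrier at a fixed horizon

On $g(x)=tx^2/2$, recursion (3) gives $x^k=Q_k(t)x^0$ for a polynomial $Q_k$. Define
$$
\mathcal Q_{N,A}=\operatorname{conv}\{(1-At)^i:0\le i\le N\}.
$$
If $0\le\alpha\le A$, then $1-\alpha t$ is an average of $1$ and $1-At$. Hence $Q_N\in\mathcal Q_{N,A}$ whenever the first $N$ stepsizes are at most $A$. Put
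$$
\epsilon(Q)=\max_{[0,1]}\tfrac t2Q(t)^2,\qquad\|Q\|=\max_{[0,1]}|Q|,\qquad\tau(Q)=-Q'(0).
$$
For gradient descent, $\tau$ is the sum of the stepsizes, and [11, Lemma 2.3] bounds it using the linear factors of $Q$. Averaging destroys that factorization, so we use the positivity of the weights instead.

**Lemma 1.** Let $N\ge1$ and $A\ge1$. Every $Q\in\mathcal Q_{N,A}$ satisfies
$$
1\le\|Q\|\le(2N+1)\sqrt{2\epsilon(Q)},\qquad \tau(Q)\le\tfrac52N\sqrt A+A\log\|Q\|, \tag{4}
$$
$$
\epsilon(Q)\ge\frac1{34N\min\{N,\sqrt A\}}. \tag{5}
$$

*Proof.* The first claim follows from $Q(0)=1$ and Schur's inequality for $Q(1-u^2)$.

Write $Q(t)=\mathbb E(1-At)^\xi$ for a random $\xi\in\{0,\dots,N\}$, so that $\tau(Q)=A\,\mathbb E\xi$. Since $T_N(1+2t)=\cosh(2N\operatorname{arsinh}\sqrt t)\le e^{2N\sqrt t}$ for $t\ge0$, the inequalities of Jensen and Chebyshev give
$$
5^{\tau(Q)/A}\le\mathbb E\,5^\xi=Q(-4/A)\le\|Q\|\,e^{4N/\sqrt A}.
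$$
Taking logarithms and using $\log5>8/5$ completes (4).

By (4), $\epsilon(Q)\ge1/(18N^2)$, which proves (5) if $\sqrt A\ge N$. Let $\sqrt A<N$. We may assume $\epsilon(Q)\le1/A$, since otherwise (5) is immediate. Then $|Q(t)|\le1$ for $2/A\le t\le1$. The representation of $Q$ gives the same bound on $[0,2/A]$. Thus $\|Q\|=1$ and $\tau(Q)\le\bar\tau:=\frac52N\sqrt A$.

Bernoulli's inequality gives $Q(t)\ge1-\bar\tau t$ on $[0,1/A]$. Evaluating at $t=1/(3\bar\tau)\le1/A$ yields $\epsilon(Q)\ge2/(27\bar\tau)$, which implies (5). ∎

**Theorem 1.** For all $N\ge1$, $A\ge1$ and $D>0$, there is a homogeneous convex quadratic instance of dimension at most $2N+2$, with $\|x^0-x_\star\|=D$, on which every run of (2) with cap $A$ satisfies
$$
\mathcal G_N\ge\frac{mL_fD^2}{34N\min\{N,\sqrt A\}}.
$$

*Proof.* For a probability measure $\mu$ on $[0,1]$, let $\Psi(Q,\mu)=\frac12\int tQ(t)^2\,d\mu$. This is convex in $Q$ and linear in the first $2N+1$ moments of $\mu$. Both $Q$ and the moment vector range over compact convex sets. The minimax theorem [15] therefore gives a measure $\mu$ with
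$$
\min_{Q\in\mathcal Q_{N,A}}\Psi(Q,\mu)=\min_{Q\in\mathcal Q_{N,A}}\epsilon(Q).
$$
By Carathéodory's theorem, we may assume that $\mu$ has at most $2N+2$ atoms $t_i$, with masses $\mu_i$.

Take $g(x)=\frac12x^\top\operatorname{diag}(t_i)x$, $x_\star=0$ and $x^0=D(\sqrt{\mu_i})_i$. The coefficients used in any run define some $Q_N\in\mathcal Q_{N,A}$, and $\mathcal G_N=mD^2\Psi(Q_N,\mu)$. Now apply (5). ∎

The instance does not depend on the coefficients. The theorem therefore covers line searches, adaptive weights and randomization.

### B. A barrier for anytime guarantees

An anytime guarantee limits the stepsizes by itself, because a long step can overshoot. We follow the strategy used for gradient descent in [9], [11]. There, on a linear slope, each step starts from the foremost point visited. With averaging it may start far behind that point, and we locate the hard instance by continuity.

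**Theorem 2.** Consider a predetermined method (2) with arbitrary nonnegative stepsizes. Let $\epsilon_k$ be the supremum of $\mathcal G_k/(mL_fD^2)$ over one-dimensional homogeneous instances satisfying Assumption 1. Then $\epsilon_k>k^{-4/3}/25$ for infinitely many $k$.

*Proof.* Put $\tau_k=\tau(Q_k)$, $S_k=\max_{j\le k}\tau_j$ and $A_k=\max\{1,\alpha_0,\dots,\alpha_k\}$. Differentiating the recursion for $Q_k$ gives $\tau_{k+1}=\sum_r\delta_{r,k}\tau_{k-r}+\alpha_k$, with $\tau_j=0$ for $j\le0$.

Fix $k$ and run (3) from $x^0=0$ on
$$
g_c(x)=-x+\tfrac12\max\{x-c,0\}^2.
$$
This function is convex and $1$-smooth, with minimizer $c+1$. The point $y^k$ depends continuously on $c$. For $c=-1$ the method does not move, so $y^k>c$. For $c=S_k$, induction gives $x^j=\tau_j$ for all $j\le k$, so $y^k\le c$.

Hence $y^k=c$ for some $c\in(-1,S_k]$. On that instance $x^{k+1}=c+\alpha_k$ has gap $(\alpha_k-1)^2/2$, and $0<D\le1+S_k$. Therefore
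$$
\alpha_k\le1+\sqrt{2\epsilon_{k+1}}\,(1+S_k). \tag{6}
$$

Suppose that $\epsilon_k\le k^{-4/3}/25$ for all large $k$. Each $\epsilon(Q_j)$ is finite and at most $\epsilon_j$, so these numbers are bounded. Since $Q_j\in\mathcal Q_{k,A_k}$ for $j\le k$, (4) gives
$$
S_k\le\tfrac52k\sqrt{A_k}+\mathcal O(A_k\log k).
$$
At large indices with $\alpha_k=A_k$, inequality (6) then implies
$$
(1-o(1))A_k\le2+2^{-1/2}k^{1/3}\sqrt{A_k}.
$$
The sequence $A_k$ increases only at such indices, so $\sqrt{A_k}\le0.71\,k^{1/3}$ for all large $k$. By (5), $\epsilon_k\ge k^{-4/3}/(34\cdot0.71)>k^{-4/3}/25$, a contradiction. ∎

## IV. A Rate-Optimal Single-Loop Method

### A. Programs and their distributed execution

We describe methods as *programs* acting on $p+1\ge2$ registers in $\mathbb R^d$, all initialized at $x^0$. One register, $\mathsf w$, is distinguished. There are two instructions, both with coefficients fixed in advance.

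- **(A)** Overwrite a register by an average of the registers.
- **(G)** Overwrite $\mathsf w$ by $y-\alpha\nabla\phi(y)$, where $\alpha\ge0$ and the *query point* $y$ is an average of the other registers.

No agent knows $\nabla\phi$. The next lemma obtains it by running the finite-step consensus used in [1] through the dual variable. A *sweep* consists of $p+1$ consecutive iterations.

**Lemma 2.** Under Assumptions 1–2, every program can be executed by (2) with memory $p$, $q=0$, $\mathsf P=I$ and $\mathsf B=\tilde{\mathcal L}$. An instruction (A) takes one sweep and an instruction (G) takes $s$ sweeps. Each iterate is of one of two kinds:

1. $\mathbf 1\otimes x$, where $x$ is the content of a register;
2. a *probe* $\mathbf 1\otimes y-\eta Z$, where $y$ is the current query point and $\eta\in(0,1]$ can be chosen freely for each probe.

Here $\|Z\|\le C_{\mathcal L}\max_{y'}\|\nabla F(\mathbf 1\otimes y')\|$, where $y'$ ranges over the query points so far and $C_{\mathcal L}$ depends only on the graph. The nonzero primal stepsizes are those of the program and the numbers $\eta$.

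*Proof.* A sweep rewrites the registers one at a time in a fixed order, starting with $\mathsf w$. The last $p+1$ iterates are thus always the current registers. A register is kept by choosing $Y^k=X^{k-p}$ and $\alpha_k=0$. Other weights with $\alpha_k=0$ implement (A). We take $\beta_k=0$ unless stated otherwise.

For (G), let $Y=\mathbf 1\otimes y$ and $Z=\nabla F(Y)+\tilde{\mathcal L}\Lambda$. For each $i=2,\dots,s$, perform one sweep that writes the probe $Y-\eta Z$ into $\mathsf w$ and keeps the other registers. In the second iteration of this sweep, let $\widehat X$ be the probe and let $\beta=1/(\eta\rho_i^2)$. Since $\tilde{\mathcal L}Y=0$, the effect is
$$
\Lambda\leftarrow\Lambda-\rho_i^{-2}\tilde{\mathcal L}Z,\qquad Z\leftarrow(I-\rho_i^{-2}\tilde{\mathcal L}^2)Z.
$$
The product of these $s-1$ matrices is $\mathsf J$. Afterwards, therefore, $Z=\mathsf J\nabla F(Y)=\mathbf 1\otimes\nabla\phi(y)$. A final sweep writes $Y-\alpha Z$ into $\mathsf w$, as required.

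At that point $\tilde{\mathcal L}\Lambda=-(I-\mathsf J)\nabla F(Y)$. So every instruction (G) starts with $\|Z\|\le2\max_{y'}\|\nabla F(\mathbf 1\otimes y')\|$, and $Z$ is then multiplied by at most $s-1$ fixed matrices. ∎

### B. Averaged long steps

Let $h$ be convex and $1$-smooth with minimizer $x_h$, and let $b_k\ge1$. The errors $e_k$ below are zero until Section V.

> **Averaged long steps.** Set $z_0=x_0$. For $k\ge0$:
> $$
> \begin{aligned}
> y_k&=\frac{b_kx_k+z_k}{b_k+1},& w_k&=y_k-b_k^2\big(\nabla h(y_k)+e_k\big),\\
> x_{k+1}&=(1-b_k^{-2})y_k+b_k^{-2}w_k,\quad& z_{k+1}&=(1-b_k^{-1})z_k+b_k^{-1}w_k.
> \end{aligned}\tag{7}
> $$

This is a way of writing Nesterov's method. Constant $b_k$ gives his strongly convex scheme [4]. The choice $b_k=k+1$ gives the momentum $(k-1)/(k+2)$, and $z_k$ is then the arithmetic mean of $w_0,\dots,w_{k-1}$.

Define $\theta_k=(b_k+1)/2$, $u_k=(x_k+z_k)/2$, $\Delta_k=x_k-x_{k-1}$ with $\Delta_0=0$, and
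$$
v_k=h(x_k)-h(x_h),\qquad H_k=v_k+\tfrac12\|\Delta_k\|^2.
$$
Substitution in (7) gives $u_{k+1}=u_k-\theta_k(\nabla h(y_k)+e_k)$ and
$$
\theta_k(y_k-x_k)=u_k-x_k,\qquad\theta_k\Delta_{k+1}=u_{k+1}-x_k. \tag{8}
$$
In particular, $u_{k+1}-x_{k+1}=(\theta_k-1)\Delta_{k+1}$. The following energy inequalities are of a standard kind [16], [17], [18].

**Lemma 3.** For every $k\ge0$,
$$
\theta_k^2v_{k+1}+\tfrac12\|u_{k+1}-x_h\|^2\le(\theta_k^2-\theta_k)v_k+\tfrac12\|u_k-x_h\|^2+\theta_k\|e_k\|\|u_{k+1}-x_h\|. \tag{9}
$$
If $k=0$ or $\theta_{k-1}=\theta_k$, then also
$$
H_{k+1}\le H_k-\frac{\|\Delta_k\|^2}{2\theta_k}+\|e_k\|\|\Delta_{k+1}\|. \tag{10}
$$

*Proof.* Since $x_{k+1}=y_k-\nabla h(y_k)-e_k$, smoothness and convexity give, for every $\zeta$,
$$
h(x_{k+1})\le h(\zeta)+\tfrac12\|y_k-\zeta\|^2-\tfrac12\|x_{k+1}-\zeta\|^2+\|e_k\|\|x_{k+1}-\zeta\|.
$$
For (9), take $\zeta=(1-\theta_k^{-1})x_k+\theta_k^{-1}x_h$, multiply by $\theta_k^2$, and use convexity and (8). For (10), take $\zeta=x_k$ and use $y_k-x_k=(1-\theta_k^{-1})\Delta_k$. ∎

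**Theorem 3.** Under Assumptions 1–2, for all $N\ge1$ and $A\ge1$ there is a predetermined method (2) with $p=2$, $q=0$ and cap $A$ such that $X^N$ is consensual and
$$
\mathcal G_N\le\frac{576\,s^2\,mL_fD^2}{N\min\{N,\sqrt A\}}.
$$

*Proof.* Apply (7) with $h=\phi$, $x_0=x^0$, $e_k=0$ and $b_k=\min\{k+1,M\}$, where $M=\lfloor\sqrt A\rfloor$. Let $\theta=(M+1)/2$ and $E_k=\theta_{k-1}^2v_k+\frac12\|u_k-x_\star\|^2$.

By (9), $E_1\le D^2/2$ and
$$
E_{k+1}\le E_k-(\theta_{k-1}^2-\theta_k^2+\theta_k)v_k.
$$
The coefficient of $v_k$ in parentheses is $1/4$ for $1\le k<M$ and $\theta$ for $k\ge M$. Consequently,
$$
v_n\le\frac{2D^2}{(n+1)^2}\quad(1\le n\le M),\qquad\sum_{k\ge M}v_k\le\frac{D^2}{2\theta}.
$$
All $u_k$ lie within distance $D$ of $x_\star$, and by (8) so do all $x_k$. Hence $\|\Delta_M\|\le2D/\theta$ and $H_M\le5D^2/(2\theta^2)$.

By (10), $H_k$ is nonincreasing for $k\ge M$, and $\sum_{k\ge M}\frac12\|\Delta_k\|^2\le\theta H_M$. Thus $\sum_{k\ge M}H_k\le3D^2/\theta$. For $n>M$ we obtain
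$$
nv_n\le MH_M+\sum_{k=M}^{n-1}H_k\le\frac{8D^2}\theta.
$$
Since $2\theta\ge\sqrt A$, both cases give $v_n\le16D^2/(n\min\{n,\sqrt A\})$.

Execute (7) by Lemma 2, with registers in the order $\mathsf w,\mathsf x,\mathsf z$. The updates of $\mathsf x$ and $\mathsf z$ fit into the final sweep of (G). Each cycle then takes $3s$ iterations, and $x_n$ is written at iteration $3sn-1$.

If $N\ge3s$, take $n=\lfloor N/(3s)\rfloor\ge N/(6s)$ and begin with $N+1-3sn$ idle iterations. Then $X^N=\mathbf 1\otimes x_n$ and $\mathcal G_N=mv_n$, which gives the claim. If $N<3s$, remain idle and use $\mathcal G_N\le mD^2/2$. ∎

For a fixed graph, Theorems 1 and 3 match up to a constant, uniformly in $N$, $A$ and $p\ge2$. The barrier of [1] corresponds to the endpoint $A=1$.

## V. Acceleration at Every Iteration

The points $w_k$ in (7) are iterates of (2), and their objective values can be large. To control them, we take very long steps only from points whose gradient has first been reduced by a proximal computation. That computation uses shorter long steps, which are protected in the same way.

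The outer loop is the proximal point method [19]. Combining acceleration with warm-started inexact proximal steps is the idea of Catalyst [20]. Here the levels are nested and scaled so that every intermediate point stays close to the current outer iterate.

### A. Stability under gradient errors

**Lemma 4.** Let $M\ge2$ be real, and suppose that $h$ is also $1/(2M^2)$-strongly convex. Run (7) with $b_k=M$, and put $\theta=(M+1)/2$ and $V_k=\theta^2(v_k+H_k)+\frac12\|u_k-x_h\|^2$. Then
$$
\sqrt{V_{k+1}}\le\Big(1-\frac1{36M}\Big)\sqrt{V_k}+2M\|e_k\|. \tag{11}
$$
Moreover, $x_k,y_k,z_k$ lie within $2\sqrt{V_k}$ of $x_h$, and
$$
\|\nabla h(y_k)\|\le\frac{5\sqrt{V_k}}M,\qquad\|y_{k+1}-y_k\|\le\frac{9\sqrt{\max\{V_k,V_{k+1}\}}}M. \tag{12}
$$

*Proof.* By the definition of $V_k$,
$$
\|u_k-x_h\|+\theta\|\Delta_k\|\le2\sqrt{V_k}.
$$
The points $x_k,y_k,z_k$ lie within $\theta\|\Delta_k\|$ of $u_k$, which proves the claim about their location. Adding (9) to $\theta^2$ times (10) gives
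$$
V_{k+1}\le V_k-\theta H_k+2\theta\|e_k\|\sqrt{V_{k+1}}.
$$
Strong convexity and $M\le2\theta$ imply
$$
\tfrac12\|u_k-x_h\|^2\le\|x_k-x_h\|^2+\theta^2\|\Delta_k\|^2\le16\theta^2v_k+\theta^2\|\Delta_k\|^2,
$$
so $V_k\le18\theta^2H_k$. Now (11) follows from $\theta\le M$ and the fact that $t^2\le a^2+bt$ implies $t\le a+b$ for $a,b\ge0$.

Finally, $\|\nabla h(x_k)\|\le\sqrt{2v_k}\le\sqrt{V_k}/\theta$ and $\|y_k-x_k\|\le\|\Delta_k\|\le\sqrt{2V_k}/\theta$. Smoothness and the triangle inequality give (12). ∎

### B. A nested proximal routine

For $\lambda\ge0$, let $\pi_\lambda=(I+\lambda\nabla\phi)^{-1}$ be the proximal map, and let $\phi_\lambda(y)=\min_x\{\phi(x)+\|x-y\|^2/(2\lambda)\}$, with $\phi_0=\phi$. The map $\pi_\lambda$ is nonexpansive, $\phi_\lambda$ is convex, and [21]
$$
\nabla\phi_\lambda(y)=\nabla\phi(\pi_\lambda y),\qquad y=\pi_\lambda y+\lambda\nabla\phi_\lambda(y). \tag{13}
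$$
Monotonicity of $\nabla\phi$, applied at $y$ and $\pi_\lambda y$, gives $\|\nabla\phi_\lambda(y)\|\le\|\nabla\phi(y)\|$. Cocoercivity of $\nabla\phi$ and (13) give
$$
\langle\nabla\phi_\lambda(y)-\nabla\phi_\lambda(y'),y-y'\rangle\ge(1+\lambda)\|\nabla\phi_\lambda(y)-\nabla\phi_\lambda(y')\|^2,
$$
so $\phi_\lambda$ is $(1+\lambda)^{-1}$-smooth.

**Lemma 5.** Let $j\ge1$, $M\ge2$ and $\varepsilon\in(0,1)$, and put $\nu=2^j-1$ and $\lambda=2^jM^{2\nu}-1$. There is a sequence of instructions $\mathcal R_j(M,\varepsilon)$ that writes only to registers $\mathsf w,\mathsf x_1,\mathsf z_1,\dots,\mathsf x_j,\mathsf z_j$. Its inputs are a center $c$, given as a fixed average of other registers, and a starting point $x_0$ held in $\mathsf x_1$. Define the *input size*
$$
r=\|x_0-c\|+\lambda\|\nabla\phi(x_0)\|.
$$
Then, with $C_j$ depending only on $j$:

1. the final content of $\mathsf x_1$ is within $\varepsilon r$ of $\pi_\lambda c$;
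2. every point written is within $C_jMr$ of $c$;
3. there are at most $C_jM^\nu\log^j(M/\varepsilon)$ instructions.

The cost is thus about $\sqrt\lambda$, while the excursion factor $M$ is only about $\lambda^{1/(2\nu)}$.

*Proof.* We use induction on $j$. Let $K=2M^2$, and define $\lambda'$ by $1+\lambda=K(1+\lambda')$. Then $\lambda'=0$ if $j=1$. If $j\ge2$, then $\lambda'$ is the proximal parameter of $\mathcal R_{j-1}(M^2,\cdot)$. Put $\sigma=\lambda-\lambda'=(K-1)(1+\lambda')$ and
$$
h(x)=\frac1K\Big(\sigma\phi_{\lambda'}(x)+\frac12\|x-c\|^2\Big).
$$
This function is $1$-smooth and $1/K$-strongly convex. Its minimizer satisfies $c=x_h+\sigma\nabla\phi_{\lambda'}(x_h)$, so (13) gives $\pi_{\lambda'}x_h=\pi_\lambda c$.

Since $\|\nabla h(x_0)\|\le r/K$, strong convexity yields $\|x_0-x_h\|\le r$ and $v_0\le r^2/(2K)$. Hence
$$
V_0\le r^2,\qquad\|c-x_h\|\le2r.
$$

*Construction.* By (13), a long step on $h$ is an average of $c$ and a gradient step on $\phi$:
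$$
y-M^2\nabla h(y)=\tfrac12c+\tfrac12\big[\pi_{\lambda'}y-(\lambda-2\lambda')\nabla\phi(\pi_{\lambda'}y)\big], \tag{14}
$$
and $\lambda-2\lambda'\ge0$. Set $\varepsilon'=\varepsilon/(4000(1+\lambda))$ and $n=\lceil36M\log(8/\varepsilon)\rceil$.

> **Routine $\mathcal R_j(M,\varepsilon)$.** Copy $x_0$ into $\mathsf x_j$ and $\mathsf z_j$. For $k=0,\dots,n$, with $y_k=(M\mathsf x_j+\mathsf z_j)/(M+1)$:
>
> (a) If $j=1$, let $\hat y_k=y_k$. Otherwise call $\mathcal R_{j-1}(M^2,\varepsilon')$ with center $y_k$, and let $\hat y_k$ be its output in $\mathsf x_1$.
>
> (b) If $k=n$, write $\hat y_n$ into $\mathsf x_1$ and stop.
>
> (c) Set $\mathsf w\leftarrow\hat y_k-(\lambda-2\lambda')\nabla\phi(\hat y_k)$, and then $\mathsf w\leftarrow(c+\mathsf w)/2$.
>
> (d) Update $\mathsf x_j$ and then $\mathsf z_j$ as in (7), with $b_k=M$ and $w_k=\mathsf w$.

Only instructions (A) and (G) occur. By (14), the routine runs (7) on $h$ with errors satisfying
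$$
M^2\|e_k\|\le\tfrac12(1+\lambda)\|\hat y_k-\pi_{\lambda'}y_k\|. \tag{15}
$$

*The inner inputs are small.* Let $r_k$ be the input size of call $k$, with $r_k=0$ if $j=1$. In either case $\|\hat y_k-\pi_{\lambda'}y_k\|\le\varepsilon'r_k$. We claim that
$$
V_k\le r^2,\qquad r_k\le24r/M\qquad(0\le k\le n). \tag{16}
$$
Call $0$ starts at its own center $y_0=x_0$, so $r_0\le(\lambda'/\lambda)r\le r/K$.

Suppose that (16) holds at some $k<n$. Then (15) gives $72M^2\|e_k\|\le\varepsilon r/8$, and (11) gives
$$
\sqrt{V_{k+1}}\le\Big(1-\frac1{36M}\Big)\sqrt{V_k}+\frac1{36M}\cdot\frac{\varepsilon r}8\le r. \tag{17}
$$
Using (12), $\|y_k-c\|\le4r$ and $K\ge8$, we also have
$$
\lambda'\|\nabla\phi_{\lambda'}(y_k)\|=\frac{\lambda'}\sigma\|K\nabla h(y_k)-(y_k-c)\|\le\frac{5Kr/M+4r}{K-1}\le\frac{7r}M.
$$
For $j\ge2$, call $k+1$ starts at $\hat y_k$. By (12) and (13),
$$
\begin{aligned}
r_{k+1}&=\|\hat y_k-y_{k+1}\|+\lambda'\|\nabla\phi(\hat y_k)\|\\
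&\le\|y_{k+1}-y_k\|+2\lambda'\|\nabla\phi_{\lambda'}(y_k)\|+(1+\lambda')\varepsilon'r_k\\
&\le\frac{23r}M+\frac{r_k}{4000}\le\frac{24r}M.
\end{aligned}
$$
This proves (16).

*Accuracy.* Iterating (17) gives $\sqrt{V_n}\le\varepsilon r/4$, so $\|y_n-x_h\|\le\varepsilon r/2$. By nonexpansiveness,
$$
\|\hat y_n-\pi_\lambda c\|\le\varepsilon'r_n+\|y_n-x_h\|\le\varepsilon r.
$$

*Excursions.* The points $x_k,y_k,z_k$ lie within $4r$ of $c$. By (12) and the bound on $e_k$, we have $\|w_k-y_k\|\le5Mr+r$. The other point written in (c) is $2w_k-c$. Finally, an inner call stays within $C_{j-1}M^2r_k\le24C_{j-1}Mr$ of $y_k$. This proves assertion 2.

*Cost.* There are $\mathcal O(M\log(M/\varepsilon))$ cycles. For $j\ge2$, each makes one call of length at most $C_{j-1}M^{\nu-1}\log^{j-1}(M^2/\varepsilon')$, because $2(2^{j-1}-1)=\nu-1$. Also, $\log(M^2/\varepsilon')$ is at most a $j$-dependent multiple of $\log(M/\varepsilon)$. This proves assertion 3. ∎

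### C. The anytime method

Let $\Gamma=\sqrt m\,D+\|\nabla F(\mathbf 1\otimes x_\star)\|/L_f$. On homogeneous instances $\Gamma^2=mD^2$, which is the normalization of Theorem 2.

**Theorem 4.** Let $\ell\ge1$ be an integer, and put
$$
\gamma_\ell=\frac{2^{\ell+2}-2}{3\cdot2^\ell-1}=\frac43-\frac2{3(3\cdot2^\ell-1)}.
$$
Under Assumptions 1–2, there is a predetermined method (2) with $p=2\ell+1$ and $q=0$ such that, for every $k\ge1$,
$$
\mathcal G_k\le CL_f\Gamma^2\Big(\frac{\log^\ell(k+1)}k\Big)^{\gamma_\ell},\qquad\|X^k-\mathsf JX^k\|\le\frac{C\Gamma}{k^2}.
$$
The constant $C$ depends only on $\ell$ and the graph.

*Proof.* Constants denoted by $C$ may change from line to line. Put $\nu=2^\ell-1$ and $\kappa=\nu/(\nu+1)$. For $n\ge1$, let
$$
M_n=2n^{(1-\kappa)/2},\qquad\lambda_n=2^\ell M_n^{2\nu}-1\asymp n^\kappa,\qquad\varepsilon_n=\frac1{\lambda_n(n+1)^3}.
$$
Use the $2\ell+1$ registers of Lemma 5 and one more for the center. Stage $n$ starts with every register equal to $c_{n-1}$, where $c_0=x^0$. It runs $\mathcal R_\ell(M_n,\varepsilon_n)$ with center $c_{n-1}$, and then copies the output $c_n$ into every register. Execute this program by Lemma 2, taking $\eta=k^{-2}$ whenever $X^k$ is a probe.

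*Outer iterates.* The input size of stage $n$ is $\lambda_n\|\nabla\phi(c_{n-1})\|\le\lambda_n\|c_{n-1}-x_\star\|$. Hence
$$
\|c_n-\pi_{\lambda_n}c_{n-1}\|\le(n+1)^{-3}\|c_{n-1}-x_\star\|. \tag{18}
$$
Since $\pi_{\lambda_n}$ is nonexpansive and fixes $x_\star$, we get $\|c_n-x_\star\|\le D\prod_{i\ge2}(1+i^{-3})\le2D$.

Fix $n\ge1$ and let $n_0=\lfloor n/2\rfloor$. Define exact iterates by $\bar c_{n_0}=c_{n_0}$ and $\bar c_i=\pi_{\lambda_i}\bar c_{i-1}$. By (18), $\|c_n-\bar c_n\|\le CD/n^2$.

We recall the classical gradient estimate for exact proximal steps [19]. The norms of $g_i=\nabla\phi(\bar c_i)$ are nonincreasing, and convexity gives $\phi(\bar c_{i-1})\ge\phi(\bar c_i)+\lambda_i\|g_i\|^2$. Thus, for $n_0<i\le n$,
$$
\langle g_i,\bar c_i-x_\star\rangle\ge\phi(\bar c_i)-\phi(x_\star)\ge\|g_n\|^2\sum_{i<t\le n}\lambda_t.
$$
Since $\bar c_{i-1}=\bar c_i+\lambda_ig_i$, it follows that
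$$
\|\bar c_{i-1}-x_\star\|^2-\|\bar c_i-x_\star\|^2\ge\|g_n\|^2\Big(\lambda_i^2+2\lambda_i\sum_{i<t\le n}\lambda_t\Big).
$$
Summation yields $\|g_n\|\sum_{n_0<i\le n}\lambda_i\le2D$. Together with $\|c_n-\bar c_n\|\le CD/n^2$ and $\|\nabla\phi(c_0)\|\le D$, this gives
$$
\|\nabla\phi(c_{n-1})\|\le CDn^{-1-\kappa}\qquad(n\ge1). \tag{19}
$$

*Intermediate points.* By (19), the input size of stage $n$ is at most $CD/n$. By Lemma 5, every register content and every query point $x$ of that stage satisfies
$$
\|x-c_{n-1}\|\le CM_nD/n\le CDn^{-(1+\kappa)/2}.
$$
In particular $\|x-x_\star\|\le CD$. Smoothness and convexity give
$$
0\le\phi(x)-\phi(x_\star)\le\langle\nabla\phi(c_{n-1}),x-x_\star\rangle+\tfrac12\|x-c_{n-1}\|^2\le CD^2n^{-1-\kappa}.
$$

*Probes.* Every query point satisfies $\|\nabla F(\mathbf 1\otimes y)\|\le C\Gamma$. By Lemma 2, a probe $X^k$ is within $C\Gamma/k^2$ of $\mathbf 1\otimes y$, so $|F(X^k)-m\phi(y)|\le C\Gamma^2/k^2$. All other iterates are consensual. This proves the disagreement bound. It also shows that an iterate produced in stage $n$ satisfies
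$$
\mathcal G_k\le C\Gamma^2(n^{-1-\kappa}+k^{-2}).
$$

*Iteration count.* Stage $i$ takes at most $Ci^{\kappa/2}\log^\ell(i+1)$ iterations. If $X^k$ is produced in stage $n$, then
$$
n\le k\le Cn^{1+\kappa/2}\log^\ell(n+1).
$$
The objective bound follows because $(1+\kappa)/(1+\kappa/2)=\gamma_\ell<2$. ∎

Theorems 2 and 4 identify the anytime exponent of the class.

**Corollary 1.** Fix a connected graph. Let $\gamma^\star_p$ be the supremum of all $\gamma$ for which some predetermined method (2) with memory $p$ satisfies $\mathcal G_k\le CL_f\Gamma^2k^{-\gamma}$, with one constant $C$ for all $k\ge1$ and all instances satisfying Assumption 1. If $\ell\ge1$ and $p\ge2\ell+1$, then
$$
\frac43-\frac{2^{-\ell}}3\le\gamma_\ell\le\gamma_p^\star\le\frac43.
$$
In particular, $\sup_p\gamma^\star_p=4/3$.

*Proof.* Theorem 2 gives the upper bound. Theorem 4 gives every exponent below $\gamma_\ell$, and any surplus memory can be left unused. ∎

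## VI. Conclusion

We determined how the single-loop barrier of [1] changes when its stepsize cap is raised. At a fixed horizon, a cap $A/L_f$ improves the optimal gap by a factor of order $\min\{N,\sqrt A\}$, and three stored iterates suffice. When every iterate must be accurate, the optimal exponent over finite memories is $4/3$. The barrier of [11], which is not tight for gradient descent, therefore persists under averaging and becomes tight at the level of exponents.

The constructions assume exact arithmetic and known Laplacian eigenvalues, as does the double-loop method of [1]. They also use the unrestricted dual stepsizes that (2) allows, and their graph-dependent constants have not been optimized. The case $p=1$ remains open, as does the question of whether one finite memory attains the exponent $4/3$ itself.
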